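\documentclass[final,3p,times]{elsarticle}
\usepackage{amsmath,amssymb,algorithm,algorithmic}

\def\x{{\mathbf x}}
\def\y{{\mathbf y}}
\def\z{{\mathbf z}}
\def\e{{\mathbf e}}
\def\f{{\mathbf f}}
\def\uu{{\mathbf u}}
\def\vv{{\mathbf v}}
\def\A{{\mathbf A}}
\def\M{{\mathbf M}}
\def\G{{\mathbf G}}
\def\I{{\mathbf I}}
\def\OM{{\mathbf\Omega}}
\def\PS{{\mathbf\Psi}}
\def\K{{\mathcal K}}
\def\E{{\mathbb E}}
\def\one{{\mathbf 1}}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand\RR[1]{\mathbb{R}^{#1}}
\DeclareMathOperator{\rank}{rank}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\begin{document}
\begin{frontmatter}

\title{Sampling Analysis Signals at Their Manifold Dimension with Optimal Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
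A signal in the analysis sparsity model has two natural sizes: the number $k$ of its non-zero analysis coefficients and the dimension $b$ of the subspace that contains it. For a piecewise constant image with $d$ pixels these are the length of the edges and the number of regions. Practical recovery guarantees ask for more than $k$ measurements, although $2b$ are enough for uniqueness. It is also known that with $m$ measurements every method amplifies the noise by at least $ce^{cd/m}$ on some image with two regions.

We show that this barrier is the true cost of undersampling, and that it can be attained in polynomial time. For the finite difference operator in any fixed dimension $L\ge2$, and every $m\gtrsim(b+\log d)\log(ed/m)$, a Gaussian matrix with randomly attenuated columns allows recovering any given image, with probability $0.9$, with noise amplification $\exp(O(k/m+\log^2(ed/m)))$. This is always $e^{O(d/m)}$, and no scheme does better than $ce^{ck/m}$. For an arbitrary convolutional operator with real taps we recover all signals simultaneously from any $m\gtrsim b$ measurements with amplification $e^{O(d/m)}$, regardless of the condition number of the operator. In that case the running time is polynomial at every fixed sampling rate.
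\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

Compressed sensing rests on the expectation that a signal with few degrees of freedom can be acquired with few measurements. An unknown $\x\in\RR{d}$ is observed through
\begin{equation}
\y=\M\x+\e,
\end{equation}
where $\M\in\RR{m\times d}$ and $\e$ is a noise vector. The synthesis model meets this expectation. A $k$-sparse vector has $k$ degrees of freedom, and $O(k\log(ed/k))$ measurements allow a stable recovery in polynomial time \cite{FR}.

The picture is different in the analysis model \cite{Nam}. Let $\OM\in\RR{n\times d}$ be an analysis operator, let $T$ be the support of $\OM\x$ and let $k=|T|$. The signal lies in the null space of $\OM_{T^C}$, whose dimension $d-\rank(\OM_{T^C})$ is called the manifold dimension of $\x$. We write $\K_b$ for the set of signals with manifold dimension at most $b$. The basic example is the two dimensional finite difference operator (2D-DIF). There the manifold dimension is the number of regions of the image, that is, of maximal connected sets on which it is constant. An image with two interlaced regions has $b=2$, while $k$ may be of the order of $d$.

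Without noise, $2b$ generic measurements determine every signal in $\K_b$ through a combinatorial search \cite{Nam}. The guarantees for tractable methods are governed by $k$ instead. This holds for frames \cite{CENR}, for total variation \cite{NW1,NW2} and for greedy and iterative methods \cite{Greedy,XuFan}. Giryes, Plan and Vershynin \cite{GPV} showed that part of this gap is inherent. For the 2D-DIF operator, any $\M$ with $\norm{\M}\le1$ and white Gaussian noise of variance $\sigma^2$, every estimator has an expected error of at least $c\sigma e^{cd/m}$ on some signal in $\K_2$. Their experiments further indicate that $\ell_1$-minimization fails near the manifold dimension even without noise.

This lower bound does not exclude useful recovery. At a sampling rate $m/d$ that is small but fixed it is only a constant, whereas the guarantees in terms of $k$ are void for images with long edges. Thus one would like to know the true relation between the number of measurements and the stability, and whether efficient algorithms must pay more than exhaustive search.

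Our starting point is the proposal of Giryes \cite{Giryes} to design the sampling operator together with the model. In that work one measures with $\M=\A\OM$, recovers $\OM\x$ using $\A$ alone, and then returns to the signal domain, with the help of extra measurements if needed. The resulting guarantees are again in terms of $k$, and it is observed there that information on the manifold dimension is lost in the process. Convolutional operators, which tend to be badly conditioned, are left there as an open case.

\subsection{Our Contribution}

We also sample in a transform domain, with $\M$ proportional to $\A\PS$ and $\A$ Gaussian. However, $\PS$ is not the analysis operator. It is a deliberately ill conditioned weighting, which spreads the information in the signal over many amplitude scales, so that $m$ measurements are enough for each scale. We prove the following results.
\begin{itemize}
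\item For every bank of $r$ filters with real taps and every $m\ge Cb$, all signals in $\K_b$ are recovered with noise amplification $e^{Crd/m}$, where $C$ is an absolute constant (Theorem~\ref{thm:conv}). Nothing is assumed about the conditioning of the filters. For filter banks of a fixed size, the time is polynomial at each fixed sampling rate.
\item For the $L$-dimensional finite difference operator ($L$D-DIF), the time is polynomial for all $m$ down to the manifold dimension, up to logarithms. The amplification is $\exp(O(k/m+\log^2(ed/m)))$ (Theorem~\ref{thm:dif}). This is our main result. Here $\PS$ is a random diagonal mask, and the guarantee holds for each given image with probability $0.9$.
\item No sampling scheme for $L$D-DIF, tractable or not, has an amplification below $ce^{ck/m}$ (Theorem~\ref{thm:lower}). In particular, the exponent $d/m$ of \cite{GPV} is tight and is reached in polynomial time (Corollary~\ref{cor:sharp}).
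\end{itemize}

Several ingredients have earlier sources. Exponentially decaying column weights are used in sparse superposition codes \cite{JB}. Spatially coupled matrices allow efficient recovery at the information dimension when the entries of the signal follow a fixed known distribution \cite{Krzakala,DJM}. In contrast, our gray levels are unknown reals, whose differences may occupy arbitrarily distant scales. Our iterations have the standard form of a gradient step followed by a projection or a denoiser \cite{Blumensath,MMB}, with a decreasing threshold as in \cite{XuFan}. The first scheme uses a partition into blocks, as in geometric approximation schemes \cite{HM}, and a count of supports, as in model based compressed sensing \cite{BCDH}. The denoiser of the second scheme is a selection rule in the spirit of Lepski \cite{Lepski}, and its analysis counts records in a random order, as in \cite{Cohen}. The lower bound is an adaptation of the packing argument of \cite{GPV}.

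Section~\ref{sec:scheme} presents the two schemes and their guarantees. Section~\ref{sec:lower} proves their optimality and Section~\ref{sec:conc} discusses what remains open.

\section{Sampling in a Weighted Domain}
\label{sec:scheme}

Signals are indexed by the cyclic grid $\mathbb{Z}_N^L$, so $d=N^L$, and its points are called pixels. Norms are Euclidean for vectors and spectral for matrices. Running times count arithmetic operations. The letters $C$ and $c$ stand for positive constants that may change from line to line.

\begin{defn}[Problem $\mathcal P$]
Given $m\le d$, design $\M\in\RR{m\times d}$ with $\norm{\M}\le1$ and a decoder $(\y,\epsilon)\mapsto\hat\x$. We say that they recover $\x$ with amplification $\Lambda$ if, for all $\y\in\RR{m}$ and $\epsilon>0$,
\begin{equation}
\norm{\y-\M\x}\le\epsilon\quad\Longrightarrow\quad\norm{\hat\x-\x}\le\Lambda\epsilon .
\end{equation}
\end{defn}
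This definition also covers a mismatch with the model. If $\y=\M\x'+\e$ and $\epsilon\ge\norm{\e}+\norm{\x'-\x}$, then $\norm{\hat\x-\x'}\le(\Lambda+1)\epsilon$.

In both schemes $\norm{\PS}\le1$, the matrix $\PS$ has at most $8d$ rows, and $\A$ has $m$ rows and independent $\mathcal N(0,1/m)$ entries. With probability at least $1-e^{-d/2}$,
\begin{equation}
\label{eq:normA}
\norm{\A}\le5\sqrt{d/m}.
\end{equation}
We take $\M=\A\PS/\norm{\A}$, and the decoder begins by multiplying $\y$ and $\epsilon$ by $\norm{\A}$. This factor is absorbed in our bounds on $\Lambda$. Hence in the algorithms and proofs of this section we assume that
\[
\y=\A\z+\e,\qquad \z=\PS\x,\qquad \norm{\e}\le\epsilon .
\]

We use one standard fact about $\A$. Let $\omega(\mathcal T)=\E\sup_{\vv\in\mathcal T}|\langle\mathbf g,\vv\rangle|$, with $\mathbf g$ a standard Gaussian vector.

\begin{lem}
\label{lem:gauss}
There is an absolute constant $\gamma\in(0,1/20]$ with the following property. If $\mathcal T=-\mathcal T$ is a subset of the unit ball and $\omega(\mathcal T)\le6\gamma\sqrt m$, then with probability at least $1-2e^{-\gamma^2m}$,
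\begin{equation}
\label{eq:rip}
|\langle(\I-\A^T\A)\vv,\vv'\rangle|\le\tfrac1{60}\qquad\text{for all }\vv,\vv'\in\mathcal T .
\end{equation}
In particular, $\norm{\A\vv}\le2$ on $\mathcal T$.
\end{lem}
{\em Proof:}
The matrix deviation inequality \cite{LMPV} states that for a subset $\mathcal T'$ of the unit ball, with probability at least $1-2e^{-t^2}$,
\[
\sup_{\vv\in\mathcal T'}\big|\norm{\A\vv}-\norm{\vv}\big|\le C(\omega(\mathcal T')+t)/\sqrt m .
\]
Apply it to $\mathcal T'=(\mathcal T+\mathcal T)/2$ with $t=\gamma\sqrt m$, and use the polarization identity.
\hfill$\Box$

\subsection{Guarantees for Convolutional Operators}
\label{sec:conv}

We call $\OM$ an $(r,w)$-local operator if its rows can be assigned to pixels, at most $r$ to each, so that a row assigned to $i$ is supported in the cube $i+\{0,\dots,w-1\}^L$. A bank of $r$ filters of side $w$ is such an operator, and the filters may also vary in space. All constants in this subsection are absolute.

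The set $\K_b$ may consist of $2^{cd}$ subspaces, too many for $\A$ to be nearly isometric on it. The next lemma provides a transform that moves all subspaces of a given dimension close to a single coordinate subspace.

\begin{lem}[Aligning a family of subspaces]
\label{lem:align}
Let $r\ge1$ and $0<\mu\le1/4$. Let $\mathcal F$ be a family of at most $4^{rp}$ subspaces of $\RR{p}$ that includes $\RR{p}$. There is a matrix $\PS$ with $p$ columns and at most $8p$ rows such that:
\begin{enumerate}
\item[(i)] $e^{-Cr/\mu}\norm{\vv}\le\norm{\PS\vv}\le\norm{\vv}$ for all $\vv$;
\item[(ii)] if $\vv\in V\in\mathcal F$, then the entries of $\PS\vv$ after the first $8(\dim V+\lceil\mu p\rceil)$ have norm at most $\sqrt\mu\norm{\PS\vv}$.
\end{enumerate}
It can be found in expected time $4^{rp}\,\mathrm{poly}(p)$.
\end{lem}
{\em Proof:}
Put $q_j=2^j\lceil\mu p\rceil$ for $0\le j\le J$, where $J$ is the first index with $q_J\ge p$. Then $q_J<2p$ and $J\le\log_2(2/\mu)$. Put $\sigma_j=\exp(-C_0rp/q_j)$ for a large constant $C_0$. We first find $\G_j\in\RR{2q_j\times p}$ such that $\norm{\G_j}\le1$ and
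\begin{equation}
\label{eq:Gj}
\norm{\G_j\vv}\ge\sigma_j\norm{\vv}\qquad\text{whenever }\vv\in V\in\mathcal F,\ \dim V\le q_j .
\end{equation}
Draw its entries independently from $\mathcal N(0,1/(25p))$. Then $\norm{\G_j}\le1$ except with probability $e^{-2p}<1/4$. For a fixed unit vector, the lower tail of the $\chi^2$ distribution gives $\Pr(\norm{\G_j\vv}\le2\sigma_j)\le(C\sigma_j^2p/q_j)^{q_j}$. The unit sphere of each $V$ in \eqref{eq:Gj} has a $\sigma_j$-net of size at most $(3/\sigma_j)^{q_j}$. So the probability that some net point has $\norm{\G_j\vv}\le2\sigma_j$ is at most
\[
4^{rp}(3C\sigma_jp/q_j)^{q_j}\le4^{rp}e^{3Cp}e^{-C_0rp}\le1/4 .
\]
Outside these two events \eqref{eq:Gj} holds. A draw therefore succeeds with probability at least $1/2$, and it can be tested on each subspace in turn.

Now let $\psi_0=1/2$ and $\psi_{j+1}=\sqrt\mu\,\sigma_j\psi_j/2$, and form $\PS$ by stacking $\psi_0\G_0,\dots,\psi_J\G_J$. It has fewer than $4q_J<8p$ rows and norm at most $1$. Since $\RR{p}\in\mathcal F$, its least singular value is at least
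\[
\psi_J\sigma_J=\tfrac12(\sqrt\mu/2)^J\prod_{j=0}^J\sigma_j\ge\exp\big(-C\log^2(2/\mu)-2C_0r/\mu\big),
\]
which proves (i). For (ii), take the first $j$ with $q_j\ge\dim V$. The blocks $0,\dots,j$ have fewer than $4q_j\le8(\dim V+q_0)$ rows. The rest of $\PS\vv$ has norm at most $2\psi_{j+1}\norm{\vv}\le\sqrt\mu\norm{\psi_j\G_j\vv}\le\sqrt\mu\norm{\PS\vv}$.
\hfill$\Box$
\bigskip

We apply the lemma on small blocks of the signal. Let $\mu=c_0m/d$ for a small constant $c_0$, and let $S=\lceil2Lw/\mu\rceil$. If $N\ge2S$, cut each axis into intervals with lengths in $[S,2S)$, and call their products blocks. Otherwise the whole grid is a single block. Keep only the rows of $\OM$ whose cubes lie inside a block.

For a block $B$, let $\mathcal U_B$ be the family of the null spaces in $\RR{B}$ of all subsets of its kept rows. It has at most $2^{r|B|}$ members, and $\RR{B}$ is one of them. Let $\PS_B$ be given by Lemma~\ref{lem:align} for the family $\{U+U':U,U'\in\mathcal U_B\}$. Define
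\begin{equation}
\PS=\bigoplus_B\PS_B,\qquad
\mathcal V=\bigcup\Big\{\bigoplus_B\PS_BU_B\ :\ U_B\in\mathcal U_B,\ \sum_B\dim U_B\le2\mu d\Big\}.
\end{equation}
The decoder, given in Algorithm~\ref{alg:conv}, is the iterative projection method \cite{Blumensath} applied to $\mathcal V$.

\begin{algorithm}
\caption{Recovery for a Convolutional Operator}\label{alg:conv}
\begin{algorithmic}
\REQUIRE $\A$, $\PS$, the families $\mathcal U_B$, $\y$ and $\epsilon$.
\ENSURE An estimate $\hat\x$.
\STATE Set $\hat\z=0$.
\STATE Repeat $\lceil\log_2(2+2\norm{\y}/\epsilon)\rceil$ times: replace $\hat\z$ by a point of $\mathcal V$ nearest to $\uu=\hat\z+\A^T(\y-\A\hat\z)$.
\STATE Return $\hat\x=\PS^\dag\hat\z$.
\end{algorithmic}
\end{algorithm}

\begin{thm}[Stable recovery at the manifold dimension for convolutional operators]
\label{thm:conv}
There is an absolute constant $C$ such that the following holds. Let $\OM$ be any real $(r,w)$-local operator, let $b\ge1$ and let $Cb\le m\le d$. With probability at least $0.9$, Algorithm~\ref{alg:conv} recovers all $\x\in\K_b$ simultaneously with amplification
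\begin{equation}
\Lambda\le\exp(Crd/m).
\end{equation}
The construction of $\PS$ (in expectation) and each iteration take time $2^{r(CLwd/m)^L}\,\mathrm{poly}(d)$.
\end{thm}
{\em Proof:}
We take $C\ge1/c_0$, so that $\mu d\ge b\ge1$. The number of blocks is at most $\max(1,d/S)\le\mu d$.

First we show that $\PS\K_b\subset\mathcal V$. The discarded rows are supported within distance $w$ of a cut. There are at most $2Lwd/S\le\mu d$ such pixels, so these rows have rank at most $\mu d$. Given $\x\in\K_b$, let $U_B$ be the null space of the kept rows of $B$ that annihilate $\x$. Then $\bigoplus_BU_B$ contains $\x$ and has dimension at most $b+\mu d\le2\mu d$.

Next, let $\mathcal T$ be the intersection of $\mathcal V-\mathcal V$ with the unit ball. By Lemma~\ref{lem:align}(ii), each of its vectors is within $\sqrt\mu$ of its restriction to the first $s_B$ entries of each block, for some integers $s_B\ge1$ with
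\[
\sum_Bs_B\le8\Big(4\mu d+\sum_B\lceil\mu|B|\rceil\Big)\le48\mu d=:s .
\]
A sequence $(s_B)$ is determined by the set of its partial sums, so there are at most $2^s$ of them. By Gaussian concentration,
\[
\omega(\mathcal T)\le\sqrt s+\sqrt{2s\log2}+\sqrt{8\mu d}\le6\gamma\sqrt m
\]
if $c_0$ is small. Thus \eqref{eq:normA} and \eqref{eq:rip} hold with probability at least $0.9$.

Let $\hat\z^+$ be the iterate that follows $\hat\z$. Since $\z\in\mathcal V$, we have $\norm{\hat\z^+-\uu}\le\norm{\z-\uu}$. Also $\uu-\z=(\I-\A^T\A)(\hat\z-\z)+\A^T\e$. As $\mathcal V-\mathcal V$ is a cone, \eqref{eq:rip} gives
\[
\norm{\hat\z^+-\z}^2\le2\langle\uu-\z,\hat\z^+-\z\rangle\le\big(\tfrac12\norm{\hat\z-\z}+4\epsilon\big)\norm{\hat\z^+-\z}.
\]
It also gives $\norm{\z}\le2\norm{\A\z}\le2(\norm{\y}+\epsilon)$. Hence the last iterate has an error of at most $9\epsilon$, and Lemma~\ref{lem:align}(i) yields the bound on $\Lambda$.

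Finally, to project onto $\mathcal V$, find by enumeration the nearest subspace $\PS_BU_B$ of each dimension in each block. Then divide the integer budget $\lfloor2\mu d\rfloor$ among the blocks by dynamic programming. The running times follow from $|B|\le(2S)^L$.
\hfill$\Box$

\begin{rem}
If $\norm{\OM\x}_0\le k$ then $\x\in\K_b$ with $b=k+\dim\ker\OM$. So the theorem also applies to the usual sparsity assumption, with no logarithmic factor in $m$.
\end{rem}

\subsection{Guarantees for the $L$D-DIF Operator}
\label{sec:dif}

The blocks above grow as the sampling rate decreases, and the search inside them eventually becomes intractable. For finite differences we now remove this search altogether. Fix $L\ge2$; from here on constants may depend on $L$. Let $\OM$ be the cyclic $L$D-DIF operator, and let $\K_{b,k}$ be the set of images with at most $b$ regions and $\norm{\OM\x}_0\le k$. Note that $\K_{b,Ld}=\K_b$. An image with $b$ regions and $k$ non-zero differences in the non-cyclic sense belongs to $\K_{b,2k}$, so that case is covered as well.

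We attenuate the pixels by very different factors, so that the decoder knows some of them much more accurately than others. A weak pixel is then estimated by copying the value of a strong pixel near it. As the accuracy improves, the choice of that strong pixel has to be revised only a few times. The random attenuations spread these revisions evenly over the iterations.

Let $|g|$ be the cyclic $\ell_\infty$ norm of $g\in\mathbb Z_N^L$. For a large constant $C_1$ put
\begin{equation}
\lambda=\log\frac{ed}{m},\qquad J=\lceil C_1\lambda\rceil,\qquad H=\frac{C_1k}{m},\qquad\beta=\sqrt{8(L+3)}>6,\qquad P=\beta\sqrt J .
\end{equation}
Let $\ell=O(\lambda)$ be the least integer such that
\begin{equation}
\label{eq:gap}
2P\cdot2^{-\ell}\,2^{(J+1)L/2}\cdot151\,d/m\le\gamma\sqrt{m/d}.
\end{equation}
The scheme has three parts.
\begin{itemize}
\item {\em The mask.} Draw independent uniform variables $U_i\in(0,1)$ and give pixel $i$ the level $j_i=\min(J,\lfloor\log_2(1/U_i)\rfloor)$. Place intervals of integers $I_J,I_{J-1},\dots,I_0$ from left to right, starting at $0$ and separated by gaps of length $\ell$, with $|I_j|=\lceil H2^{-j/4}\rceil$. Draw $t_i$ uniformly from $I_{j_i}$, independently for each $i$. Set $\psi_i=2^{-t_i}$ and $\PS=\mathrm{diag}(\psi_i)$. Note that
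\begin{equation}
\label{eq:tmax}
0\le t_i\le t_{\max}:=\max I_0\le C(k/m+\lambda^2).
\end{equation}

\item {\em The candidates.} The candidates of $i$ are the pixels $i+g$ with $0<|g|<2^J$ whose level exceeds $j_i$. Such a pixel lies in shell $h$ if $2^{h-1}\le|g|<2^h$. List the candidates as $i_1,\dots,i_Q$ by increasing shell, breaking ties by an independent random ordering of the grid. If $i_q$ lies in shell $h$, its penalty is $p_q=\beta\sqrt h$. Set also $p_{Q+1}=P$. By construction $\psi_i/\psi_{i_q}\le2^{-\ell}$.

\item {\em The denoiser.} Given $\uu\in\RR{d}$ and $\tau>0$, the proposals for pixel $i$ are $v_q=(\psi_i/\psi_{i_q})u_{i_q}$ for $q\le Q$, and $v_{Q+1}=u_i$. We define $\mathcal D_\tau(\uu)_i=v_{\hat q}$, where $\hat q$ is the first index such that
\begin{equation}
\label{eq:rule}
|u_i-v_{\hat q}|\le\min_{q\le Q+1}\big(|u_i-v_q|+\tau p_q\big).
\end{equation}
Such an index exists, since $Q+1$ satisfies the inequality.
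\end{itemize}

\begin{algorithm}
\caption{Recovery for the $L$D-DIF Operator}\label{alg:dif}
\begin{algorithmic}
\REQUIRE $\A$, $\PS$, the candidate lists, $\y$ and $\epsilon$.
\ENSURE An estimate $\hat\x$.
\STATE Set $\hat\z=0$, and let $\tau$ be the least element of $2^{\mathbb Z}$ with $\tau\ge\gamma^{-2}\sqrt d\,(\norm{\y}+\epsilon)$.
\WHILE{$\gamma\tau\sqrt m\ge20\epsilon$}
\STATE $\hat\z\leftarrow\mathcal D_\tau\big(\hat\z+\A^T(\y-\A\hat\z)\big)$, and then $\tau\leftarrow\tau/2$.
\ENDWHILE
\STATE Return $\hat\x=\PS^{-1}\hat\z$.
\end{algorithmic}
\end{algorithm}

\begin{thm}[Polynomial time recovery at all sampling rates for $L$D-DIF]
\label{thm:dif}
There is a constant $C=C(L)$ such that the following holds. Let $b\ge1$, $1\le k\le Ld$ and
\begin{equation}
\label{eq:mcond}
C(b+\log d)\log\frac{ed}{m}\le m\le d .
\end{equation}
For each $\x\in\K_{b,k}$, with probability at least $0.9$, Algorithm~\ref{alg:dif} recovers $\x$ with amplification
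\begin{equation}
\Lambda\le\exp\left(C\frac km+C\log^2\frac{ed}{m}\right).
\end{equation}
It performs $O(\log d+\log(1+\norm{\y}/\epsilon))$ iterations of $O(d^2)$ operations each.
\end{thm}

No assumption is made on the shapes of the regions or on the separation of their values. The noise may depend on $\M$. The proof rests on two lemmas. The first bounds the error of the denoiser at one pixel, and the second sums these bounds over the image.

Fix $\x\in\K_{b,k}$ and $\tau>0$. For a pixel $i$ and $q\le Q$ define the normalized contrast
\[
\rho_q=\psi_i|x_{i_q}-x_i|/\tau .
\]
Call $i$ {\em exceptional} if none of its candidates lies in its region. Otherwise let $q^*$ be the index of the first candidate that does, let $p^*=p_{q^*}$, and let $q_0\le q^*$ be the first index with $\rho_{q_0}\le1$. Call such a pixel {\em critical} if $\rho_q\le4p^*$ for some $q<q_0$, and {\em regular} if not. Assign to each pixel a bias $\delta_i$ and a tolerance $\theta_i\le P$:
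\begin{equation}
(\delta_i,\theta_i)=
\begin{cases}
(2P,\ 1)&i\text{ exceptional},\\
(2p^*,\ 1)&i\text{ critical},\\
\Big(\max(\rho_{q_0},1/d),\ \min\big(\{P\}\cup\{\rho_q:\rho_q\ge p_q/2\}\big)\Big)&i\text{ regular}.
\end{cases}
\end{equation}
These quantities are used only in the analysis. They depend on $\tau$, but not on $\A$ or on the noise.

\begin{lem}[Error of the denoiser]
\label{lem:pixel}
For $\uu\in\RR{d}$ let $a_i=|u_i-z_i|$ and $\xi_i=2^{-\ell}\max_{|g|<2^J}a_{i+g}$. Then
\begin{equation}
\label{eq:pixel}
|\mathcal D_\tau(\uu)_i-z_i|\le\tau\delta_i+2P\xi_i+4a_i\,\one[a_i\ge\tau\theta_i/4].
\end{equation}
\end{lem}
{\em Proof:}
By scaling we may take $\tau=1$. We drop the index $i$, and write $D_q=|u-v_q|$ and $\Delta=|v_{\hat q}-z|$. For $q\le Q$, the number $|v_q-z|$ differs from $\rho_q$ by at most $\xi$. By \eqref{eq:rule},
\begin{equation}
\label{eq:basic}
\Delta\le a+D_q+p_q\qquad\text{for every }q\le Q+1 .
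\end{equation}
The choice $q=Q+1$ gives $\Delta\le a+P$. Since $\theta\le P$, this proves \eqref{eq:pixel} if the pixel is exceptional or if $\xi>1$. Assume that neither is the case. Then the choice $q=q^*$ gives
\begin{equation}
\label{eq:star}
\Delta\le2a+1+p^*,
\end{equation}
which proves \eqref{eq:pixel} for a critical pixel.

Let the pixel be regular. If $\hat q=q_0$ then $\Delta\le\rho_{q_0}+\xi$ and we are done. In the two remaining cases we show that $a\ge\theta/4$ and $\Delta\le4a$.

Suppose that $\hat q<q_0$. Then $\rho_{\hat q}>4p^*\ge p_{\hat q}$, so $\theta\le\rho_{\hat q}$. By \eqref{eq:star},
\[
\rho_{\hat q}\le\Delta+1\le2a+2p^*\le2a+\rho_{\hat q}/2 .
\]
Hence $a\ge\rho_{\hat q}/4\ge\max(\theta/4,p^*)$, and \eqref{eq:star} gives $\Delta\le4a$.

Suppose that $\hat q>q_0$. Then $q_0$ violates \eqref{eq:rule}, so for some $q$,
\[
D_q+p_q<D_{q_0}\le a+2 .
\]
Thus $a>p_q-2\ge4$, and \eqref{eq:basic} gives $\Delta\le2a+2\le4a$. If $q=Q+1$ then $a>P-2\ge\theta/4$. Otherwise $p_q<|v_{q_0}-v_q|\le\rho_q+3$, and so $\rho_q\ge p_q/2$. Therefore $\theta\le\rho_q\le D_q+a+1\le2a$.
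\hfill$\Box$

\begin{lem}[The load is spread over the scales]
\label{lem:load}
Let $Y_i=\delta_i+\delta_i^2+e^{-\theta_i^2/2}$. Under the assumptions of Theorem~\ref{thm:dif}, with probability at least $0.95$ over the mask and the ordering,
\begin{equation}
\label{eq:load}
\sum_iY_i\le\gamma^2m\qquad\text{for all }\tau\in2^{\mathbb Z}.
\end{equation}
Moreover, the collection $(\delta_i,\theta_i)_i$ is the same for all but at most $d^4$ values of $\tau\in2^{\mathbb Z}$.
\end{lem}
{\em Proof:}
Let $\mathcal G$ denote the levels and the random ordering. They determine the candidate lists and the set $\mathcal E$ of exceptional pixels. Given $\mathcal G$, the variable $Y_i$ depends only on $t_i$. Since $6<p^*\le P$, we always have $0\le Y_i\le5P^2$.

{\em Step 1: averaging over the attenuations.}
Let $i\notin\mathcal E$. Call $q$ a record if $0<|x_{i_q}-x_i|<|x_{i_{q'}}-x_i|$ for all $q'<q$; for $q=1$ this means that $x_{i_1}\ne x_i$. Let $R_i$ be the number of records. All of them precede $q^*$.

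If $i$ is critical then some record has $\rho_q\in(1,4p^*]$, and $Y_i\le5(p^*)^2$. If $i$ is regular then either $q_0$ is a record or $\rho_{q_0}=0$. In both cases
\[
Y_i\le\frac2d+e^{-P^2/2}+\sum_{\text{records }q}\Big(5(p^*)^2\one[1<\rho_q\le4p^*]+2\rho_q\one[\rho_q\le1]\Big)+\sum_{q\le Q}e^{-\rho_q^2/2}\one[\rho_q\ge p_q/2].
\]
As $t_i$ runs over the integers, each non-zero $\rho_q$ runs over a geometric sequence of ratio $2$. At most $p^*$ of its terms lie in $(1,4p^*]$. Summed over $t_i$, a record thus contributes at most $5(p^*)^3+4\le6(p^*)^3$. A candidate $i_q=i+g$ contributes to the last sum only if $x_{i+g}\ne x_i$, and then it contributes at most $2e^{-p_q^2/8}\le2|g|^{-L-2}$ in total. Therefore $\sum_i\E[Y_i\,|\,\mathcal G]\le Z$ for every $\tau$, where
\begin{equation}
\label{eq:Z}
Z=2+d2^{-J}+5P^2|\mathcal E|+\sum_i\frac{2}{|I_{j_i}|}\sum_{g\ne0}\frac{\one[x_{i+g}\ne x_i]}{|g|^{L+2}}+\sum_{i\notin\mathcal E}\frac{6R_i(p_i^*)^3}{|I_{j_i}|}.
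\end{equation}
Note that $Z$ does not depend on $\tau$.

{\em Step 2: the exceptional pixels.}
Let $i$ lie in a region with $s$ pixels. Since the region is connected, at least $\min(s,2^J)-1$ of its other pixels are at distance less than $2^J$ from $i$. If $i$ is exceptional and $j_i<J$, then $U_i<2U_{i'}$ for each of these pixels $i'$. This has probability at most $2/\min(s,2^J)$. As $\Pr(j_i=J)=2^{-J}$, summing over the regions gives
\[
\E|\mathcal E|\le2b+3d2^{-J}.
\]

{\em Step 3: the edges.}
Join $i$ to $i+g$ by a translate of one fixed path that makes at most $|g|$ steps along each axis. Each edge of the grid lies on at most $|g|$ of these translates. Hence
\begin{equation}
\label{eq:shift}
\#\{i:x_{i+g}\ne x_i\}\le k|g| .
\end{equation}
Also $\E[1/|I_{j_i}|]\le\sum_j2^{-j}2^{j/4}/H\le C/H$. So the fourth term of \eqref{eq:Z} has expectation at most $Ck/H$.

We turn to the last term. For $i\notin\mathcal E$, let $h^*$ be the shell of $i_{q^*}$, which is determined by the levels. Let $F_g$ be the event that $i+g$ is a candidate and that no candidate lies in a lower shell. If $R_i>0$, then the value of the first candidate differs from $x_i$, so $F_g$ holds for some $g$ with $x_{i+g}\ne x_i$.

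Given the levels, the $s$-th candidate of a shell is a record with probability at most $1/s$. Shell $h$ has at most $2^{(h+1)L}$ pixels, so it contains at most $Ch$ records in expectation. Only the shells $h\le h^*$ contain records, and $p^*=\beta\sqrt{h^*}$. Therefore
\begin{equation}
\label{eq:records}
\E\big[R_i(p_i^*)^3\,\big|\,\text{levels}\big]\le C(h^*)^4\sum_{g\ne0}\one[x_{i+g}\ne x_i]\,\one[F_g].
\end{equation}

Condition on $j_i=j<J$. Each pixel within range is then a candidate independently with probability $\pi_j=2^{-j-1}$. The event $F_g$ requires that $i+g$ be a candidate, and that the pixels in the lower shells not be candidates. There are at least $|g|^L-1$ of those. The event $\{i\notin\mathcal E,\ h^*=h\}$ is possible only if the region of $i$ reaches shell $h$. By connectivity, that region then has at least $2^{h-1}-1$ pixels in the lower shells, and the event requires that none of them be a candidate. The larger of these two counts is at least their average, so
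\[
\Pr\big(F_g,\ i\notin\mathcal E,\ h^*=h\ \big|\ j_i=j\big)\le C\pi_j\exp\big(-\pi_j|g|^L/2-\pi_j2^h/4\big).
\]
Combining this with \eqref{eq:shift} and \eqref{eq:records}, the last term of \eqref{eq:Z} has expectation at most
\begin{align*}
&\frac{Ck}{H}\sum_{j\ge0}2^{-j}2^{j/4}\Big(\sum_{h\ge1}h^4e^{-\pi_j2^h/4}\Big)\Big(\sum_{g\ne0}|g|\,\pi_je^{-\pi_j|g|^L/2}\Big)\\
&\qquad\le\frac{Ck}{H}\sum_{j\ge0}2^{-3j/4}(j+1)^5\,2^{j/L}\le\frac{Ck}{H}.
\end{align*}
The last series converges because $L\ge2$.

{\em Step 4: all the scales at once.}
We have shown that $\E Z\le CJ(b+d2^{-J})+Ck/H$, with $C$ independent of $C_1$. Choosing first $C_1$ and then the constant in \eqref{eq:mcond} large enough, we get $\E Z\le\gamma^2m/100$. So $Z\le\gamma^2m/2$ with probability at least $0.98$. Fix such a $\mathcal G$. For each $\tau$, Chernoff's inequality and \eqref{eq:mcond} give
\[
\Pr\Big(\sum_iY_i>\gamma^2m\ \Big|\ \mathcal G\Big)\le\exp\big(-\gamma^2m/(30P^2)\big)\le d^{-5}.
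\]

Call $\tau\in2^{\mathbb Z}$ active if $1/d\le2^{-t}|x_i-x_{i'}|/\tau\le4P$ for some pixels $i,i'$ and some integer $t\in[0,t_{\max}]$. The set of active values is deterministic. Its size is at most $d^2(t_{\max}+\log_2(4Pd)+1)\le d^4$, since \eqref{eq:mcond} forces $d$ to be large. A union bound proves \eqref{eq:load} for these values, except with probability $1/d$.

For any other $\tau$, each $\rho_q$ is either below $1/d$ or above $4P$. Then no pixel is critical, and every regular pixel has $(\delta_i,\theta_i)=(1/d,P)$. This collection does not depend on $\tau$, and it satisfies $\sum_iY_i\le Z$.
\hfill$\Box$
\bigskip

{\em Proof of Theorem~\ref{thm:dif}:}
Fix a mask and an ordering for which \eqref{eq:load} holds. To the three terms of \eqref{eq:pixel} we associate the sets
\begin{align*}
\mathcal B_\tau&=\big\{\vv:\ |v_i|\le\delta_i/(\gamma\sqrt m)\text{ for all }i\big\},\\
\mathcal R&=\big\{\vv:\ \norm{\vv}\le\gamma\sqrt{m/d}\big\},\\
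\mathcal S_\tau&=\Big\{\vv:\ \norm{\vv}\le1,\ \textstyle\sum_i\theta_i|v_i|\le\gamma\sqrt m\Big\}.
\end{align*}
By \eqref{eq:load} they lie in the unit ball, and $\omega(\mathcal B_\tau),\omega(\mathcal R)\le\gamma\sqrt m$. A standard Gaussian variable $\zeta$ satisfies $|\zeta|\le\theta+(|\zeta|-\theta)_+$ and $\E(|\zeta|-\theta)_+^2\le e^{-\theta^2/2}$. Hence
\[
\omega(\mathcal S_\tau)\le\gamma\sqrt m+\Big(\sum_ie^{-\theta_i^2/2}\Big)^{1/2}\le2\gamma\sqrt m .
\]
Lemma~\ref{lem:gauss} therefore applies to $\mathcal T_\tau=\mathcal B_{2\tau}\cup\mathcal R\cup\mathcal S_{2\tau}\cup\mathcal S_\tau$. These sets are independent of $\A$, and at most $2d^4+1$ of them are distinct. By \eqref{eq:mcond}, with probability at least $0.95$ the bound \eqref{eq:rip} holds for all of them, \eqref{eq:normA} holds, and $\norm{\z}\le2\norm{\A\z}$. The rest of the proof is deterministic.

Write $\nu=\gamma\tau\sqrt m$. We claim that after the iteration with parameter $\tau$,
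\begin{equation}
\label{eq:inv}
\hat\z-\z\in\nu\,(\mathcal B_\tau+\mathcal R+\mathcal S_\tau).
\end{equation}
Before that iteration we have $\hat\z-\z\in2\nu(\mathcal B_{2\tau}+\mathcal R+\mathcal S_{2\tau})$. For the first iteration this follows from $\norm{\z}\le2(\norm{\y}+\epsilon)\le2\nu\gamma\sqrt{m/d}$, and for the later ones it is the induction hypothesis.

The input $\uu$ of the denoiser satisfies $\uu-\z=(\I-\A^T\A)(\hat\z-\z)+\A^T\e$, and $\epsilon\le\nu/20$. By \eqref{eq:rip},
\begin{equation}
\label{eq:dual}
|\langle\uu-\z,\vv\rangle|\le\frac{6\nu}{60}+2\epsilon\le\frac\nu5\qquad\text{for all }\vv\in\mathcal S_\tau .
\end{equation}
Let $\f$ be the restriction of $\uu-\z$ to the pixels with $a_i\ge\tau\theta_i/4$. Then $\sum_i\theta_i|f_i|\le4\norm{\f}^2/\tau$. If $\norm{\f}>\nu/4$, the vector $\vv=\nu\f/(4\norm{\f}^2)$ belongs to $\mathcal S_\tau$ and has $\langle\uu-\z,\vv\rangle=\nu/4$, contradicting \eqref{eq:dual}. So $\norm{\f}\le\nu/4$, and it follows that $4\f\in\nu\mathcal S_\tau$.

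Next, \eqref{eq:normA} gives $\norm{\uu-\z}\le151(d/m)\nu$. The vector $\boldsymbol\xi$ of Lemma~\ref{lem:pixel} has norm at most $2^{-\ell}2^{(J+1)L/2}\norm{\uu-\z}$, so $2P\boldsymbol\xi\in\nu\mathcal R$ by \eqref{eq:gap}. Also $\tau\boldsymbol\delta\in\nu\mathcal B_\tau$ by definition. Each of the three sets is closed under changing the signs of entries and decreasing their magnitudes. Hence \eqref{eq:pixel} implies \eqref{eq:inv}.

At least one iteration is performed, and the last one has $\nu<40\epsilon$. At the end we thus have $\norm{\hat\z-\z}\le3\nu\le120\epsilon$, and $\norm{\hat\x-\x}\le120\cdot2^{t_{\max}}\epsilon$. The bound on $\Lambda$ follows from \eqref{eq:tmax}. The number of iterations is determined by the first and last values of $\tau$. Each of them consists of two matrix-vector products and a scan of $d$ lists of length at most $d$.
\hfill$\Box$

\section{Epilogue - Can Any Scheme Do Better?}
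\label{sec:lower}

Both schemes lose their stability in one place, the inversion of $\PS$. One may suspect that a better conditioned design, or a decoder with unlimited time, would lose much less. The next theorem shows that this is not so. Its proof follows the comb construction of \cite{GPV}, which we adapt to a given edge length and to randomized schemes.

\begin{thm}[Lower bound for all schemes]
\label{thm:lower}
Let $L\ge2$ and $C\le k\le Ld$. Suppose that a possibly random scheme with $m$ measurements recovers each $\x\in\K_{2,k}$ with amplification $\Lambda$ with probability at least $1/2$. Then $\Lambda\ge ce^{ck/m}$.
\end{thm}
{\em Proof:}
Let $s$ be the largest odd integer with $2Ls^L\le k$, so $3\le s<N$. Consider binary images that vanish outside the cube $\{1,\dots,s\}^L$. A pixel $(n_1,\dots,n_L)$ of the cube gets the value $1$ if $n_2=1$ or $n_1\equiv1\pmod4$. It gets the value $0$ if $n_2>1$ and $n_1\equiv3\pmod4$. The remaining pixels, at least $ck$ in number, are free.

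The prescribed ones are connected through the face $n_2=1$. The prescribed zeros are connected through the outside of the cube. Every free pixel has a prescribed neighbor of each value. So every assignment of the free pixels gives an image in $\K_{2,k}$, and its norm is at most $\sqrt k$. By the Gilbert--Varshamov bound, at least $e^{ck}$ of these images are at mutual distance at least $c\sqrt k$.

Some realization of the scheme recovers at least half of them with amplification $\Lambda$. For two such images, running the decoder on the midpoint of their measurements shows that $\norm{\x-\x'}\le\Lambda\norm{\M(\x-\x')}$. In particular $\Lambda\ge1$. The measurement vectors are thus $c\sqrt k/\Lambda$ apart and lie in a ball of radius $\sqrt k$ in $\RR{m}$. Comparing volumes gives $e^{ck}/2\le(1+2\Lambda/c)^m$, which proves the claim.
\hfill$\Box$
\bigskip

Taking $k=Ld$ in Theorems~\ref{thm:dif} and~\ref{thm:lower}, and using $\log^2(ed/m)\le Cd/m$, we obtain the trade-off for the whole model.

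\begin{cor}[The cost of undersampling]
\label{cor:sharp}
Let $\OM$ be the $L$D-DIF operator with $L\ge2$, let $b\ge2$ and let $m$ satisfy \eqref{eq:mcond}. Let $\Lambda^*$ be the best amplification with which each $\x\in\K_b$ can be recovered with probability $0.9$ from $m$ measurements. Then
\[
ce^{cd/m}\le\Lambda^*\le e^{Cd/m},
\]
and the upper bound is attained in polynomial time.
\end{cor}

Since $L$D-DIF is $(L,2)$-local, the dependence on $d/m$ in Theorem~\ref{thm:conv} cannot be improved either. For $\K_{b,k}$, the exponents in the upper and lower bounds have the same order whenever $k/m\ge C\log^2(ed/m)$.

\section{Discussion and Conclusion}
\label{sec:conc}

We have determined, up to the constant in the exponent, how much stability is lost when a piecewise constant image is sampled below its edge length. Requiring polynomial time changes at most that constant. The two sizes of an analysis signal turn out to have separate roles. The manifold dimension sets the number of measurements, and the sparsity sets their accuracy: each of the $m$ measurements has to carry about $k/m$ additional bits, its share in the description of the edges. For convolutional operators we have shown that, at a fixed sampling rate, neither the sparsity nor the condition number is an obstacle to stable and efficient recovery.

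Some questions remain. The guarantee of Theorem~\ref{thm:dif} holds for each image separately, and we do not know whether a uniform guarantee with the same exponent is possible in polynomial time at all sampling rates. We also do not know whether its term $\log^2(ed/m)$, which dominates when $m$ is close to $k$, can be removed. For general filters, the time in Theorem~\ref{thm:conv} is exponential in $(d/m)^L$, and a replacement for the search inside the blocks is still missing. Finally, we have not optimized the constants or tested the schemes numerically.

\end{document}
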